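# When Is a Fixed Subset Enough? The Value of Adaptive Dispatching with Vector-Valued Human Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI system assesses $J$ factors of a document. A human is then asked about $k$ of them, and each answer is a vector in $\mathbb R^D$. Tan, Sagan, Lei and Blanchet (2026) identify the best *fixed* subset when the regression of the outcome is linear for every subset of factors. We ask how far a rule that looks at the AI output can multiply this subset's risk reduction, within the same model.

The multiple is at most $\min\{\binom Jk,JD\}$. We construct exactly linear models that reach a constant fraction of $JD$ when $D\ge k\ge2$ and $J\ge40(k^2+D)$. For fixed $k\ge2$ and large $J$, the worst case equals $\binom Jk$ once $D\ge(1+o(1))\binom Jk/J$, and this dimension is asymptotically necessary. If linearity is required only up to an arbitrarily small error, the upper bound is tight within a factor of 13 for all $D\ge2$ and $J\ge2k$.

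Typical linear models behave in the opposite way. If $J\ge3$ and $D\le(2^{J-1}-1)/(J-1)$, then for almost every covariance and coefficient vector, linearity forces the gain from adaptivity to be zero. For $k=o(J)$, this dimension threshold is sharp within a factor $2+o(1)$.

## 1 Introduction

Expert attention is scarce, and AI assessments are cheap. Tan et al. (2026) therefore let an AI evaluate every factor of a manuscript or record and send only a few factors to a human. Their dispatching rule may depend on the AI output, or it may use one subset for all instances. For the second option they derive a closed form, assuming that the outcome's conditional mean is linear whichever factors are queried. On peer-review data, their adaptive rules do not reliably improve on a fixed subset.

We study what the restriction to a fixed subset can cost when this linearity assumption holds. The assumption says nothing explicit about conditional variances, so the AI output may still reveal where human input is valuable. However, the same regression coefficients must be correct at every AI output, for all $2^J$ subsets. How restrictive this is depends on the dimension of a human answer. In the peer-review application an answer is a vector, consisting of a flag, a score and an embedded reason.

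**Our contributions.**

- We bound the ratio of adaptive to fixed gain by $\min\{\binom Jk,JD\}$ (Theorem 1). Exactly linear examples attain the bound up to a constant when $D\ge k\ge2$ and $J$ is large (Theorem 2). They attain it exactly, as a supremum, when $D$ is large (Theorem 3). The natural construction falls short by a factor of order $k$.
- We show that some condition on the dimension is needed, because for $D=1$ the worst case is of order $J/k$. With an arbitrarily small departure from linearity, $D\ge2$ and $J\ge2k$ suffice for tightness up to a constant (Theorem 4).
- For almost every covariance and coefficient vector, we locate the dimension at which adaptivity can first help. For $k\le J/2$ it is of order $2^J/J$ (Theorem 5).

**Related work.** Three lines of work are relevant.

1. *Adaptivity gaps.* Das and Kempe (2011) analyze fixed subset selection for regression. Golovin and Krause (2011) and Fujii and Sakaue (2019) compare sequential and non-adaptive selection. The latter bound the gap for feature selection by a ratio of sparse eigenvalues. Sengupta (2026) separates adaptive from fixed acquisition with a parity target, which is nonlinear. A dimension factor also appears when static and adaptive measurement designs are compared (arXiv:2502.06076). We know of no earlier published bound under linearity for every subset.
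2. *Consequences of linear regression.* Linearity of regression along all directions forces spherical or elliptical symmetry (Hardin, 1982; Eaton, 1986). Theorem 5 uses only one response and finitely many conditioning sets. One step resembles the invariant-subspace criterion of Kruskal (1968).
3. *Secret sharing.* Our examples borrow polynomial sharing (Shamir, 1979) and the connectivity scheme of Benaloh and Rudich (see Beimel, 2011). They also borrow the use of nearly disjoint lines to obtain disjoint recovery sets (Fazeli, Vardy and Yaakobi, 2015). Those schemes use uniform masks over finite fields. Gaussian masks leak information, and the work here is to make the best use of every leak *exactly the same linear function* at every AI output.

## 2 Problem Setting

Let $A$ be the AI signal, $H=(H_1,\dots,H_J)\in\mathbb R^{JD}$ the human signals, and $Y$ the outcome, all square integrable. The budget $k$ satisfies $1\le k<J$. Write $m_S=\mathbb E[Y\mid A,H_S]$. The following is Assumption 3 of Tan et al.

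**Assumption 1 (Linear model).** For every $S\subseteq[J]$, including $S=\emptyset$, there are constants with $m_S=\gamma_S^\top A+\beta_S^\top H_S+c_S$.

Querying $S$ lowers the conditional squared-error risk by
$$V_S(A)=\mathbb E[(m_S-m_\emptyset)^2\mid A].$$
This is the reward $R_S(A)$ of Tan et al. minus a term common to all subsets. It is nondecreasing in $S$. The best adaptive rule and the best fixed rule improve on the AI-only predictor by
$$G_{\rm ad}=\mathbb E\max_{|S|\le k}V_S(A),\qquad G_{\rm fix}=\max_{|S|\le k}\mathbb E\,V_S(A).$$
Let $\Gamma(J,k,D)$ be the supremum of $G_{\rm ad}/G_{\rm fix}$ over models that satisfy Assumption 1 and have $G_{\rm fix}>0$.

We also consider nearly linear models. Let $L_S$ be the best affine predictor of $Y$ from $(A,H_S)$, and put $\delta=\max_S\|m_S-L_S\|_2$. Assumption 1 says that $\delta=0$. Define
$$\Gamma_+(J,k,D)=\lim_{\varepsilon\downarrow0}\ \sup\Big\{G_{\rm ad}/G_{\rm fix}:\ G_{\rm fix}>0,\ \delta\le\varepsilon\sqrt{G_{\rm fix}}\Big\}.$$

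Finally, let $H_\perp$ be the residual of $H$ after affine regression on $A$, and set
$$\Sigma(A)=\mathbb E[H_\perp H_\perp^\top\mid A],\qquad \Sigma=\mathbb E\,\Sigma(A).$$
In any model, $\beta_S$ denotes the coefficient of $H_S$ in $L_S$, padded with zeros to lie in $\mathbb R^{JD}$. We write $\beta=\beta_{[J]}$. The closed-form rule of Tan et al. maximizes $R_S^{\rm lin}=\beta_S^\top\Sigma\beta_S$.

## 3 The Value of Adaptive Selection

### 3.1 An upper bound and examples that attain it

**Theorem 1 (Upper bound).** $\ \Gamma(J,k,D)\le\Gamma_+(J,k,D)\le\min\{\binom Jk,JD\}$.

The proof is a union bound and the Cauchy–Schwarz inequality (Appendix A).

For a lower bound, one wants many equally likely regimes, each revealed by the AI and each requiring a different set of $k$ factors. Linearity is easy to ensure if every regime has its own signal coordinates. This spends order $k$ coordinates per regime and gives a ratio of order $JD/k$. The next theorem spends only a constant number per regime when $D\ge k$.

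**Theorem 2 (Shared coordinates).** If $k\ge2$ and $J\ge40(k^2+D)\max\{1,k/D\}$, then
$$\Gamma(J,k,D)\ \ge\ \frac{JD}{240}\,\min\Big\{1,\frac Dk\Big\}.$$
In particular, $\Gamma=\Theta(JD)$ when $D\ge k\ge2$ and $J\ge40(k^2+D)$.

In the construction (Appendix B), many regimes write to the same coordinates. Other factors cancel the resulting interference. Those factors necessarily learn what they cancel, so we arrange that completing the prediction through them exceeds the budget.

With larger $D$, no constant is lost. Let $N_k=\sum_{i=0}^k\binom Ji$.

**Theorem 3 (Exact attainment).**

(a) If $(J-k)(D-1)\ge N_k-2^k$, then $\Gamma(J,k,D)=\binom Jk$.

(b) Fix $k\ge2$. If $D\to\infty$ and $J^{k-1}/D\to\infty$, then $\Gamma(J,k,D)=(1-o(1))JD$.

The proof is in Appendix C.

**Interpretation.** The ratio $\binom Jk$ is the largest possible with no assumption at all. For fixed $k\ge2$ and large $J$, Theorems 1 and 3 show that linearity stops giving any worst-case protection at $D=(1+o(1))\binom Jk/J$.

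### 3.2 Low-dimensional signals

Theorem 2 weakens when $D<k$. For scalar signals this loss is real. For $D\ge2$, any such loss depends on linearity being exact.

**Theorem 4 (Low dimension).**

(a) $\displaystyle\Gamma(J,k,1)=2+\Big\lfloor\frac{J-k-1}{\lfloor k/2\rfloor+1}\Big\rfloor$.

(b) If $D\ge2$ and $J\ge2k$, then $\Gamma_+(J,k,D)\ge\frac1{13}\min\{\binom Jk,JD\}$.

The proof is in Appendix D.

### 3.3 Typical covariances: an exponential threshold

The closed-form rule sees only $(\Sigma,\beta)$. We now fix this pair and consider every linear model consistent with it. A statement holds for *generic* $(\Sigma,\beta)$ if it holds for all $\Sigma\succ0$ and $\beta$ outside the zero set of a nonzero polynomial. Such a statement holds Lebesgue almost everywhere.

**Theorem 5 (Generic threshold).**

(a) Let $J\ge3$ and $(J-1)D\le2^{J-1}-1$. For generic $(\Sigma,\beta)$, every model with these parameters that satisfies Assumption 1 has $\Sigma(A)=\lambda(A)\Sigma$ almost surely, for a scalar $\lambda(A)\ge0$. Hence
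$$V_S(A)=\lambda(A)\,R_S^{\rm lin}\quad\text{for all }S,$$
and $G_{\rm ad}=G_{\rm fix}$ at every budget.

(b) Let $(J-k)D\ge2^J-2^k$. For generic $(\Sigma,\beta)$, some model with these parameters satisfies Assumption 1 and makes each $k$-set the unique optimal query with positive probability. In that model $G_{\rm ad}>G_{\rm fix}$.

Each subset imposes linear equations on $\Sigma(A)$. Below the threshold, their only solutions are the multiples of $\Sigma$. Above it, there is enough freedom to raise the value of any chosen $k$-set. Appendix E gives the proof.

**Remark 1 (Stability).** For $(\Sigma,\beta)$ as in (a), drop Assumption 1. The maximizer of $R_S^{\rm lin}$ then loses at most $C(\delta+\delta^2)$ against the best adaptive rule, where $C$ depends on $(\Sigma,\beta)$. This is also proved in Appendix E.

## 4 Application: AI-Assisted Peer Review

Tan et al. use ten aspects and find that about three queries suffice. For $J=10$ and $k=3$, the theorems give the following.

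| Signal dimension | Conclusion under Assumption 1 |
|---|---|
| $D=1$ | The worst-case ratio is $5$. |
| any $D$ | The ratio is at most $\min\{120,10D\}$. |
| $D\ge25$ | The worst-case ratio is $120$. |
| $D\le56$ | For generic $(\Sigma,\beta)$, the ratio is exactly $1$. |
| $D\ge146$ | For generic $(\Sigma,\beta)$, the ratio can exceed $1$. |

Their human signal consists of a flag, a score and an embedding of one of about ten codes, so its effective dimension is well below 56. In that range, generic linearity already implies that one subset is best for every manuscript. Two of their findings, approximate linearity and the success of a fixed subset, may therefore be connected. We have not tested this explanation on their data. Their simulation in which adaptivity helps has regime-dependent slopes and lies outside Assumption 1.

## 5 Discussion

With sufficiently rich human signals, linearity limits the worst-case value of adaptivity only through the total dimension $JD$. For a generic covariance it removes that value altogether, until $D$ is exponential in $J$.

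**Limitations.** (i) Under exact linearity with $2\le D<k$, our bounds differ by a factor of order $k/D$. Theorem 2 also needs many factors. (ii) A factor of about two remains in the threshold of Theorem 5. (iii) The worst-case examples have singular or badly conditioned covariances and are not meant as models of reviewers. (iv) All results concern population risk and a single round of queries.

## Appendix A. Proof of Theorem 1 and Common Tools

### A.1 Proof of Theorem 1

By monotonicity, $G_{\rm ad}\le\sum_{|S|=k}\mathbb EV_S\le\binom JkG_{\rm fix}$ in every model.

For the other bound, note that $L_S-L_\emptyset=\beta_S^\top H_\perp$. Therefore
$$\|m_S-m_\emptyset-\beta_S^\top H_\perp\|_2\le2\delta.\tag{1}$$
Almost surely $H_\perp$ lies in the range of $\Sigma$, so Cauchy–Schwarz gives
$$(\beta_S^\top H_\perp)^2\le R_S^{\rm lin}\cdot H_\perp^\top\Sigma^+H_\perp.$$
The last factor has mean $\operatorname{rank}\Sigma\le JD$. Hence
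$$\mathbb E\max_{|S|=k}\beta_S^\top\Sigma(A)\beta_S\le JD\max_{|S|=k}R_S^{\rm lin}.$$
Combining this with (1) by the triangle inequality yields
$$\sqrt{G_{\rm ad}}\le\sqrt{JD}\,\big(\sqrt{G_{\rm fix}}+2\delta\big)+2\delta\sqrt{\tbinom Jk}.$$
Let $\delta/\sqrt{G_{\rm fix}}\to0$. ∎

### A.2 Tools for the constructions

In every example, $A$ encodes one of finitely many *regimes*. Given the regime, $(Y,H)$ is centered Gaussian. Assumption 1 then holds if each $m_S$ is a linear function of $H_S$ whose coefficients do not depend on the regime. Unused coordinates are zero unless stated otherwise. A vector in $\mathbb R^{JD}$ is *supported on* $S$, or *vanishes on* $S$, according to its factor blocks.

**Lemma 1 (Trees).** Take a rooted tree with weights $w_v>0$ on its non-root vertices. Let $X_{\rm root}=0$, and let the other $X_v\sim N(0,1/w_v)$ be independent. Put $Y=\sum_vw_vX_v$, and attach $X_v-X_{{\rm parent}(v)}$ to the edge above $v$. Suppose some edges are observed, and let $C$ be the root's component in the graph of observed edges. Then the conditional mean of $Y$ is $\sum_{v\in C}w_vX_v$, and it has variance $\sum_{v\in C}w_v$. Both sums omit the root.

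*Proof.* The stated sum is a linear function of the observations. The remainder $\sum_{v\notin C}w_vX_v$ has covariance $\mathbf 1\{u\notin C\}$ with $X_u$. An observed edge has both ends in $C$ or neither. So the remainder is uncorrelated with the observations, and hence independent of them. ∎

An *$\varepsilon$-path* is a path rooted at one end, with weight $1$ on the last vertex and $\varepsilon$ on the others. If it has $n$ edges, observing all of them has value between $1$ and $1+n\varepsilon$. Observing any proper subset has value at most $n\varepsilon$.

**Lemma 2 (Separate coordinates).** Let $S_1,\dots,S_m$ be nonempty sets of size at most $k$. Suppose that each factor lies in at most $D$ of them and that no $k$-set contains two of them. Then $\Gamma\ge m$.

*Proof.* Take $m$ equally likely regimes. Regime $a$ uses an $\varepsilon$-path with one edge for each factor of $S_a$. Each edge is stored in a coordinate of its factor that is zero in all other regimes. The sum of the $m$ predictors from Lemma 1 is correct in every regime, so Assumption 1 holds. Moreover $G_{\rm ad}\ge1$ and $G_{\rm fix}\le1/m+k\varepsilon$. Let $\varepsilon\to0$. ∎

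**Lemma 3 (Balanced labels).**

(i) Let $k\le n\le J$ and $|S|\le k$, and let $d$ be an integer with $(J-k)d\ge N_n-2^k$. The sets $T\not\subseteq S$ with $|T|\le n$ can be given labels $j(T)\in T\setminus S$, with each label used at most $d$ times.

(ii) If $J'D\le2^{J'}-1$, there is a family of subsets of $[J']$, closed under taking subsets, whose nonempty members can be given labels $j(T)\in T$ with each label used exactly $D$ times.

*Proof.* The incidence matrix of a bipartite graph is totally unimodular. It therefore suffices to find fractional labelings that obey the integer bounds.

(i) Split each $T$ equally among the elements of $T\setminus S$. With $s=|S|$, each element outside $S$ receives $\lambda_s=(N_n-2^s)/(J-s)$. Suppose $s<k$. Counting the sets with exactly one element outside $S$ shows that $\lambda_s\ge2^s$. Thus
$$\lambda_{s+1}=\frac{(J-s)\lambda_s-2^s}{J-s-1}\ge\lambda_s.$$
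It follows that $\lambda_s\le\lambda_k\le d$.

(ii) Write $J'D=\sum_{i=1}^h\binom{J'}i+\alpha\binom{J'}{h+1}$ with $0\le\alpha<1$. Give mass $1$ to each nonempty set of size at most $h$ and mass $\alpha$ to each set of size $h+1$. Split each mass equally among the set's elements, so that every element receives $D$. An integral solution labels all nonempty sets of size at most $h$ and some of size $h+1$. Together with $\emptyset$, these form the family. ∎

We also use a standard principle. If a matrix of rational functions has rank at least $r$ at one point, then it has rank at least $r$ outside the zero set of a nonzero polynomial. Finitely many such conditions therefore hold simultaneously at a generic point.

## Appendix B. Proof of Theorem 2

If $D\le8$, apply Lemma 2 to $\lfloor J/k\rfloor$ disjoint $k$-sets. This suffices because $\lfloor J/k\rfloor\ge JD^2/(128k)$. If $k=2$, apply it to the $D\lfloor J/2\rfloor$ edges of a $D$-regular bipartite graph. From now on assume $D\ge9$ and $k\ge3$.

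### B.1 Parameters and factors

Set
$$d=\lfloor D/3\rfloor-1,\qquad p=\Big\lceil\frac{k-1}{d+2}\Big\rceil,\qquad s=k-1-2p,\qquad \mu=\max\{1,k/D\}.$$
Then $d\ge\max\{2,D/6\}$, $\ 0\le s\le pd$, and $2p+2\le10\mu$. Fix a map $g:[s]\to[p]$ that takes each value at most $d$ times. By Bertrand's postulate there is a prime $q$ with
$$\frac{J}{4(2p+2)}\le q^2\le\frac J{2p+2}.$$
The hypothesis on $J$ gives $q^2\ge k^2+D$.

A *line* is a pair $b=(b_0,b_1)\in\mathbb F_q^2$, and we write $b(t)=b_0+b_1t$. Distinct lines agree for at most one $t\in[s]$. Number the lines by distinct integers $\theta_b\in[q^2]$. There are three kinds of factors:

- *keys* $(t,x)\in[s]\times\mathbb F_q$, where the keys of line $b$ are the pairs $(t,b(t))$;
- *guards* $(b,h,c)$, where $b$ is a line, $h\in[p]$ and $c\in\{1,2\}$;
- *selectors* $z\in\mathbb Z/q^2\mathbb Z$.

Their number is $sq+2pq^2+q^2\le J$. For $i\in[d]$, let $z(b,i)=\theta_b+i \bmod q^2$. Each line has $d$ distinct selectors, and each selector serves exactly $d$ pairs $(b,i)$.

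### B.2 The model

The regime $(B,I)$ is a uniformly random pair of a line and an index in $[d]$. Independently, generate $Y$ from an $\varepsilon$-path $X_0,\dots,X_n$ with $n=2p+2s+2$ edges. Starting from the root, name the edge variables as follows: first the $2p$ variables $\alpha_{h,c}$, then the $2s$ variables $\eta_{t,c}$, and finally $\zeta_1,\zeta_2$.

In regime $(b,i)$, each edge has the following *holders*. A guard is *foreign* if its line is not $b$.

| Edge | Holders |
|---|---|
| $\alpha_{h,c}$ | the guard $(b,h,c)$ |
| $\eta_{t,c}$ | the key $(t,b(t))$, and the foreign guards $(a,g(t),c)$ with $a(t)=b(t)$ |
| $\zeta_1$ | the selector $z(b,i)$, and all foreign guards |
| $\zeta_2$ | the selectors $z(b,1),\dots,z(b,d)$ |

Put $\chi_{a,t}=\mathbf 1\{B\ne a,\ B(t)=a(t)\}$. The human signals have the following coordinates.

**Key $(t,x)$** reports $\eta_{t,c}\mathbf 1\{B(t)=x\}$ for $c=1,2$. For each $i\in[d]$ it also reports
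$$(\eta_{t,1}+\eta_{t,2})\,\mathbf 1\{B(t)=x,\ I=i\}.\tag{2}$$

**Guard $(a,h,c)$** reports:

- $\alpha_{h,c}\mathbf 1\{B=a\}$;
- $\eta_{t,c}\chi_{a,t}$ and $\theta_B\eta_{t,c}\chi_{a,t}$, for each $t$ with $g(t)=h$;
- $\zeta_1\mathbf 1\{B\ne a\}$ and $\theta_B\zeta_1\mathbf 1\{B\ne a\}$;
- for each $i\in[d]$,
$$\mathbf 1\{I=i\}\Big(\alpha_{h,c}\mathbf 1\{B=a\}-\sum_{t:\,g(t)=h}\eta_{t,c}\chi_{a,t}\Big).\tag{3}$$

**Selector $z$** reports two coordinates for each pair $(b,i)$ that it serves. They are $\zeta_2\mathbf 1\{B=b\}$ and
$$\big((1+\varepsilon)\zeta_1+\zeta_2\big)\,\mathbf 1\{B=b,\ I=i\}.\tag{4}$$

The three dimensions are $d+2$, at most $3d+3$, and $2d$. All are at most $D$. In every regime, each factor's signal is a function of the edges it holds.

### B.3 Exact linearity

Fix any set $S$ of factors. Call a random variable *available* if it is a linear combination of the coordinates of $H_S$ with deterministic coefficients. Let $\tau(b,i)$ be the length of the longest initial segment of the path whose edges all have a holder in $S$ in regime $(b,i)$.

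By Lemma 1, the conditional mean of $Y$ given the regime and all edges held by $S$ is
$$\widehat Y=\sum_{1\le v\le\tau(B,I)}w_vX_v.$$
The signal $H_S$ is a function of this information. If $\widehat Y$ is available, the tower property gives $m_S=\widehat Y$, which is what Assumption 1 requires. So it suffices to show that $\widehat Y\mathbf 1\{B=b\}$ is available for each line $b$.

*Step 1: isolating a line.* We determine when an edge multiplied by $\mathbf 1\{B=b\}$ is available. For $\alpha_{h,c}$ and $\zeta_2$, this product is a coordinate of every holder. The remaining edges enter $\widehat Y\mathbf 1\{B=b\}$ only if $S$ contains all guards of $b$, so assume that it does.

If $S$ contains the key $(t,b(t))$, then $\eta_{t,c}\mathbf 1\{B=b\}$ is available, because
$$\mathbf 1\{B(t)=b(t)\}-\chi_{b,t}=\mathbf 1\{B=b\}.$$
It is also available if $S$ contains a foreign holder $(a,g(t),c)$, because
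$$(\theta_B-\theta_a)(\chi_{a,t}-\chi_{b,t})=(\theta_b-\theta_a)\mathbf 1\{B=b\}.$$
The same identity holds with $\mathbf 1\{B\ne a\}$ and $\mathbf 1\{B\ne b\}$ in place of $\chi_{a,t}$ and $\chi_{b,t}$. Hence $\zeta_1\mathbf 1\{B=b\}$ is available if $S$ contains any foreign guard.

*Step 2: the index is irrelevant.* Suppose that one of the first $n-2$ edges has no holder in $S$, or that $S$ contains a foreign guard. Then $\tau(b,i)$ does not depend on $i$. Step 1 shows that $\widehat Y\mathbf 1\{B=b\}$ is available.

*Step 3: isolating the index.* Otherwise, $S$ contains every guard and every key of $b$, and no foreign guard. Then $\tau(b,i)=n$ if $z(b,i)\in S$, and $\tau(b,i)=n-2$ if not. Step 1 supplies the terms with $v\le n-2$.

For each $i$, sum (2) over the keys of $b$ and (3) over the guards of $b$. When $B\ne b$, the terms cancel. When $B=b$ and $I=i$, they add up to the first $n-2$ edges. The sum is therefore $X_{n-2}\mathbf 1\{B=b,I=i\}$.

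If $z(b,i)\in S$, multiply this sum by $1+\varepsilon$ and add (4). The result is
$$(\varepsilon X_{n-1}+X_n)\,\mathbf 1\{B=b,\ I=i\}.$$
These are the remaining terms of $\widehat Y\mathbf 1\{B=b\}$, so Assumption 1 holds.

### B.4 The ratio

Let $S_{b,i}$ consist of the guards of $b$, the keys of $b$, and $z(b,i)$. It has $2p+s+1=k$ elements and holds every edge in regime $(b,i)$. Thus $G_{\rm ad}\ge1$.

Conversely, suppose that $|S|\le k$ and that $S$ holds every edge in regime $(b,i)$. It must contain the $2p$ guards of $b$ and at least one selector. For each $t$, it must also contain the key $(t,b(t))$ or two foreign guards, one for each $c$. A foreign guard serves at most one $t$, since two lines agree at most once.

The budget therefore forces $S$ to contain all $s$ keys, exactly one selector, and no foreign guard. The edge $\zeta_1$ then forces that selector to be $z(b,i)$. Hence $S=S_{b,i}$.

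The sets $S_{b,i}$ are distinct, so $G_{\rm fix}\le1/(dq^2)+n\varepsilon$. Letting $\varepsilon\to0$ gives
$$\Gamma\ge dq^2\ge\frac D6\cdot\frac J{40\mu}.\qquad∎$$

## Appendix C. Proof of Theorem 3

**Coefficients.** Let $\mathcal U$ be the family of sets of size at most $k$. For each nonempty $T\in\mathcal U$, we choose $u_T\in\mathbb R^{J(D-1)}$ supported on $T$ so that the following holds:

> $(*)$ For every $S\in\mathcal U$, the restrictions to $[J]\setminus S$ of the vectors $u_T$ with $T\not\subseteq S$ are linearly independent.

For a single $S$, Lemma 3(i) with $n=k$ and $d=D-1$ lets us take these vectors to be distinct coordinate vectors outside $S$. A generic choice therefore works for all $S$. The $u_T$ will be the same in all regimes.

**One regime.** Take independent $\xi_T\sim N(0,w_T)$ for $T\in\mathcal U$, with arbitrary $w_T>0$. Put
$$Y=\sum_{T\in\mathcal U}\xi_T,\qquad r_S=Y-\sum_{\emptyset\ne T\subseteq S}\xi_T\quad(S\in\mathcal U).$$
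By Möbius inversion, the $r_S$ form a basis of the span of the $\xi_T$. Let $r_S^*$ be the dual basis for the covariance inner product. Every $Z$ in this span satisfies
$$Z=\sum_{S\in\mathcal U}\operatorname{Cov}(Z,r_S)\,r_S^*.\tag{5}$$

For each $S\in\mathcal U$, choose $\varphi_S\in\mathbb R^{J(D-1)}$ vanishing on $S$ such that
$$u_T^\top\varphi_S=\operatorname{Cov}(\xi_T,r_S)\quad\text{for all nonempty }T\in\mathcal U.$$
For $T\subseteq S$, both sides are automatically zero. The other equations are solvable by $(*)$. Also define the polynomial
$$f_S(x)=\operatorname{Cov}(Y,r_S)\prod_{i\in S}(1-x/i),$$
which has degree at most $k$. Set $H_j=(H_j',H_j'')\in\mathbb R^{D-1}\times\mathbb R$, where
$$H'=\sum_{S\in\mathcal U}\varphi_S\,r_S^*,\qquad H_j''=\sum_{S\in\mathcal U}f_S(j)\,r_S^*.$$

**Small sets.** By (5), $u_T^\top H'=\xi_T$. If $j\in S\in\mathcal U$, then
$$\operatorname{Cov}(H_j,r_S)=\big((\varphi_S)_j,\ f_S(j)\big)=0.$$
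Thus $r_S$ is independent of $H_S$, and
$$m_S=\sum_{\emptyset\ne T\subseteq S}u_T^\top H',\qquad V_S=\sum_{\emptyset\ne T\subseteq S}w_T.$$

**Large sets.** The $H_j''$ are the values at $j$ of a random polynomial of degree at most $k$. By (5), its value at $0$ is $Y$. If $|S|>k$, Lagrange interpolation therefore expresses $Y$ as a linear function of $H_S''$.

In both cases the coefficients do not involve $w$. Assumption 1 thus holds however $w$ varies across regimes.

**Proof of (a).** Use one equally likely regime for each $k$-set $T_0$, with $w_{T_0}=1$ and all other weights equal to $\varepsilon$. Then $G_{\rm ad}\ge1$ and $G_{\rm fix}\le\binom Jk^{-1}+2^k\varepsilon$. Let $\varepsilon\to0$ and apply Theorem 1.

**Proof of (b).** Let $J_0$ be the largest number of factors for which the condition in (a) holds. As $D\to\infty$, we have $J_0^{k-1}/k!\sim D$. Hence $\binom{J_0}k\sim J_0D$ and $J/J_0\to\infty$.

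Place the example on $\lfloor J/J_0\rfloor$ disjoint blocks of factors. Let the regime also choose a uniformly random active block, with zero signals outside it. The sum of the blocks' linear predictors is correct in every regime, and distinct regimes still have distinct $k$-sets $T_0$. Therefore
$$\Gamma\ge\lfloor J/J_0\rfloor\binom{J_0}k\sim JD.\qquad∎$$

## Appendix D. Proof of Theorem 4

### D.1 Scalar signals

Put $b=\lfloor k/2\rfloor+1$. For the lower bound, apply Lemma 2 to one set of size $k+1-b$ and as many further disjoint sets of size $b$ as fit.

For the upper bound, let $h_j=H_{j,\perp}$, and work in the Euclidean space $E=\operatorname{span}(h_1,\dots,h_J)\subset L^2$. Let $E_S=\operatorname{span}(h_j:j\in S)$ and $y=\beta^\top H_\perp$. Let $y_S$ be the projection of $y$ on $E_S$, and put $r_S=y-y_S$.

Define a symmetric operator $Q=Q(A)$ on $E$ by $\langle x,Qx'\rangle=\mathbb E[xx'\mid A]$. Then $\mathbb EQ$ is the identity and $V_S(A)=\langle y_S,Qy_S\rangle$. By Assumption 1, $r_S=m_{[J]}-m_S$ has mean zero given $(A,H_S)$. Hence $Qr_S\perp E_S$ almost surely.

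*Invariant subspaces.* Let $K_S=\operatorname{span}\{r_U:U\supseteq S\}\subseteq E_S^\perp$. We claim that $Qr_S\in K_S$.

Put $U=\{j:h_j\perp r_S\}$, so that $U\supseteq S$ and $r_U=r_S$. For $j\notin U$, the vector $r_U-r_{U\cup\{j\}}$ is a nonzero multiple of the projection of $h_j$ on $E_U^\perp$. These projections span $E_U^\perp$, which contains $Qr_U$. This proves the claim. It follows that every $K_S$ is invariant under $Q$.

*A common eigenbasis.* List the subsets by decreasing size. The spans of initial segments of the corresponding residuals are invariant, and their dimensions grow by at most one at each step. Gram–Schmidt therefore gives a deterministic orthonormal basis of $K_\emptyset$ that diagonalizes $Q(A)$ almost surely.

Group the basis vectors whose eigenvalues agree almost surely. This gives orthogonal projections $\Pi_a$ and eigenvalues $\lambda_a(A)\ge0$ of mean one. On $K_\emptyset$, each $\Pi_a$ is a polynomial in finitely many realizations of $Q$. Thus $\Pi_ar_S\in K_S$, and so $\Pi_ar_S\perp\Pi_aE_S$.

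It follows that $\Pi_ay_S$ is the projection of $\Pi_ay$ on $\Pi_aE_S$. Put $v_a(S)=\|\Pi_ay_S\|^2$. This function is monotone. Its maximum over $|S|\le k$ is attained at a set $S_a$ of size at most $\operatorname{rank}\Pi_a$. Since $y_S=r_\emptyset-r_S\in K_\emptyset$, we have $V_S(A)=\sum_a\lambda_a(A)v_a(S)$. Consequently
$$G_{\rm ad}\le\sum_av_a(S_a),\qquad\sum_a|S_a|\le J.$$

*Packing.* Start with each $S_a$ in its own group. Merge two groups whenever the sizes of their members sum to at most $k$. Suppose $m$ groups remain. The union of each group is a feasible query, so $G_{\rm ad}\le mG_{\rm fix}$.

If $m\ge2$, the two smallest groups have total size at least $k+1$, and every other group has size at least $b$. Hence $J\ge k+1+(m-2)b$, which is the stated bound. ∎

### D.2 Nearly linear models

*Choosing the sets.* Consider the $m_0=\lfloor(J-k)/2\rfloor+1$ intervals of length $k$ in $[J]$ that start at an odd number. Any $r\ge2$ of them cover at least $k+2(r-1)\ge k+r$ points. By Hall's theorem, for every $|S|\le k$ the intervals different from $S$ have distinct representatives outside $S$.

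Take $D-1$ copies of this family under independent uniform permutations of $[J]$. With $N=\binom Jk$, the expected number of distinct sets is
$$N\big(1-(1-m_0/N)^{D-1}\big)\ \ge\ (1-e^{-1})\min\{N,(D-1)m_0\}\ \ge\ \tfrac1{13}\min\{N,JD\}.$$
The last step uses $(D-1)m_0\ge JD/8$. Fix an outcome with at least this many distinct sets $S_1,\dots,S_m$.

Give each copy one coordinate in every factor. The distinct representatives and the rank principle then yield vectors $u_a\in\mathbb R^{J(D-1)}$, supported on $S_a$, with the following property. For every $|S|\le k$, the restrictions outside $S$ of the $u_a$ with $S_a\ne S$ are linearly independent.

*The model.* Let $\mathcal W\subseteq\mathbb R^{JD}$ consist of the vectors $(h_j,f(j))_{j\le J}$ with $h\in\mathbb R^{J(D-1)}$ and $\deg f\le k$. Let $\mathcal N\subseteq\mathcal W$ be the subspace on which $f(0)=0$ and all $u_a^\top h=0$.

For each $a$ and each $S\ne S_a$ with $|S|\le k$, there is a vector $v_{a,S}\in\mathcal W$ that vanishes on $S$ and satisfies
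$$f(0)=1,\qquad u_{a'}^\top h=\mathbf 1\{a'=a\}\ \text{ for all }a'.$$
Indeed, the independence property supplies $h$, and $f(x)=\prod_{i\in S}(1-x/i)$ works.

Take $m$ equally likely regimes. In regime $a$, let $Y\sim N(0,1)$ and $H=Yv_{a,\emptyset}+\kappa W$, where $W$ is an independent standard Gaussian vector on $\mathcal N$.

If $|S|>k$, interpolation recovers $Y$ linearly in every regime. If $S=S_a$, the functional $u_a$ returns $Y$ in regime $a$ and $0$ in the other regimes.

Finally, let $|S|\le k$ and consider a regime $a$ with $S_a\ne S$. There $H_S=(Yx+\kappa W)_S$, where $x=v_{a,\emptyset}-v_{a,S}\in\mathcal N$. So the value of $S$ in this regime is at most $\|x\|^2/(\|x\|^2+\kappa^2)$.

As $\kappa\to\infty$, we obtain $\delta\to0$ and $G_{\rm fix}\to1/m$, while $G_{\rm ad}=1$. ∎

## Appendix E. Proof of Theorem 5 and Remark 1

For $\Sigma\succ0$, the nonzero part of $\beta_S$ is $\Sigma_{SS}^{-1}(\Sigma\beta)_S$. Thus $\rho_S=\beta-\beta_S$ is a rational function of $(\Sigma,\beta)$. Call a symmetric matrix $M$ *admissible* if
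$$(M\rho_S)_S=0\quad\text{for all }S\subseteq[J].\tag{6}$$
The matrix $\Sigma$ is admissible. Under Assumption 1, so is $\Sigma(A)$ almost surely, because $\rho_S^\top H_\perp=m_{[J]}-m_S$ has mean zero given $(A,H_S)$.

Both parts use a *subset tree*. Take a family of sets that is closed under taking subsets, with labels $j(T)\in T$. Make $T\setminus\{j(T)\}$ the parent of $T$, and give the edge above $T$ to factor $j(T)$. Apply Lemma 1 with unit weights. The labels between $T$ and the root are exactly the elements of $T$, so
$$\beta_S^\top H=\sum_{\emptyset\ne T\subseteq S}X_T,\tag{7}$$
where $T$ ranges over the family. The edge variables have a nonsingular covariance.

### E.1 Proof of (a)

*Step 1: the residuals span.* Fix $j$, and let $\Sigma_{j\cdot}$ be the $j$th block row of $\Sigma$. The vectors $\rho_S$ with $S\ni j$ lie in $\ker\Sigma_{j\cdot}$, which has dimension $(J-1)D$. We claim that they generically span it.

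One example suffices. By Lemma 3(ii), there is a subset tree on $[J]\setminus\{j\}$ with exactly $D$ edges per factor. Let $H_j$ be independent standard noise. By (7) and Möbius inversion, the variables $(\rho_{\{j\}}-\rho_S)^\top H$ with $S\ni j$ span all $(J-1)D$ variables $X_T$. This proves the claim.

So, generically, the block row $M_{j\cdot}$ of any admissible $M$ vanishes on $\ker\Sigma_{j\cdot}$. Hence $M_{j\cdot}=B_j\Sigma_{j\cdot}$ for some $D\times D$ matrix $B_j$.

*Step 2: the blocks are equal scalars.* Symmetry of $M$ gives
$$B_i\Sigma_{ij}=\Sigma_{ij}B_j^\top\quad\text{for all }i,j.$$
This linear system always has the solutions $B_1=\dots=B_J=\lambda I$. To show that it generically has no others, one example again suffices.

Take $\Sigma_{jj}=I$, $\ \Sigma_{1j}=\varepsilon I$ for $j>1$, and $\Sigma_{23}=\varepsilon C$, where $C$ is a single nilpotent Jordan block. Set the other blocks above the diagonal to zero. For small $\varepsilon>0$ we have $\Sigma\succ0$. The equations say that all $B_j$ equal one symmetric matrix that commutes with $C$. A matrix commuting with $C$ is upper triangular with constant diagonal. Being symmetric, it is a scalar matrix.

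Generically, then, the admissible matrices are exactly the multiples of $\Sigma$. Since $V_S(A)=\beta_S^\top\Sigma(A)\beta_S$, part (a) follows. ∎

### E.2 Proof of (b)

For nonempty $T$, put $u_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\beta_S$. This vector is supported on $T$, and $\beta_S=\sum_{\emptyset\ne T\subseteq S}u_T$.

*Step 1: independence.* We claim that generically, for each $|S|\le k$, the restrictions outside $S$ of the $u_T$ with $T\not\subseteq S$ are linearly independent.

For an example, label the sets $T\not\subseteq S$ by Lemma 3(i) with $n=J$ and $d=D$. Label the nonempty subsets of $S$ arbitrarily. This respects the dimension because $D\ge(2^J-2^k)/(J-k)\ge2^k$. Form the subset tree and fill unused coordinates with independent noise.

By (7), $u_T^\top H=X_T$, which is the sum of the edges from the root to $T$. For $T\not\subseteq S$, the edge above $T$ belongs to a factor outside $S$. The restrictions therefore form a triangular system with unit diagonal, which proves the claim.

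Taking $S=\emptyset$ shows that $\{\rho_S:S\ne[J]\}$ is a basis of $K=\operatorname{span}\{u_T\}$.

*Step 2: favoring one set.* Fix a $k$-set $T_0$, and let $\mathcal F=\{S:|S|\le k,\ S\ne T_0\}$. This family is closed under taking subsets. Define a linear functional $\psi$ on $K$ by $\psi(\rho_S)=\mathbf 1\{S\in\mathcal F\}$. Then $\psi(\beta_S)=\mathbf 1\{S\notin\mathcal F\}$.

For $S\in\mathcal F$, the functional $\psi$ vanishes on every $u_T$ with $T\subseteq S$. By Step 1, there is a vector $\varphi_S$ vanishing on $S$ such that $\varphi_S^\top x=\psi(x)$ for all $x\in K$. For $S\notin\mathcal F$, set $\varphi_S=0$.

Define a matrix $\Phi$ by $\Phi\rho_S=\varphi_S$ and $\Phi=0$ on $K^\perp$. For $x,x'\in K$ it satisfies $x'^\top\Phi x=\psi(x)\psi(x')$. Let $P$ be the Euclidean projection on $K$. Then $P\Phi$ is symmetric. The matrix
$$\Delta=\Phi+\Phi^\top-P\Phi$$
is therefore symmetric and agrees with $\Phi$ on $K$. Hence it is admissible.

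Fix $t>\max_SR_S^{\rm lin}$, and put
$$M_{T_0}=\Sigma+t\Delta+t'(I-P).$$
This matrix is admissible, and its quadratic form is positive definite on $K$. By the Schur complement criterion, $M_{T_0}\succ0$ for large $t'$. For $|S|\le k$,
$$\beta_S^\top M_{T_0}\beta_S=R_S^{\rm lin}+t\,\mathbf 1\{S=T_0\},$$
so $T_0$ is the unique maximizer.

*Step 3: matching the average.* Give each $M_{T_0}$ a regime of probability $\varepsilon$. Give the remaining probability to a regime with covariance
$$\frac{\Sigma-\varepsilon\sum_{T_0}M_{T_0}}{1-\varepsilon\binom Jk}.$$
This matrix is admissible, and it is positive definite for small $\varepsilon$.

In each regime, let $H$ be centered Gaussian with the assigned covariance, and let $Y=\beta^\top H$. By (6), $m_S=\beta_S^\top H$ in every regime. The average covariance is $\Sigma$. Each $k$-set is uniquely optimal in its own regime, so no fixed set is optimal in all regimes. ∎

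### E.3 Proof of Remark 1

Constants below depend on $(\Sigma,\beta)$. Since $\rho_S^\top H_\perp=L_{[J]}-L_S$, its conditional mean given $(A,H_S)$ has $L^2$ norm at most $2\delta$. By Cauchy–Schwarz,
$$\mathbb E\|(\Sigma(A)\rho_S)_S\|\le2\delta\sqrt{\operatorname{tr}\Sigma}.$$

The linear map $M\mapsto((M\rho_S)_S)_S$ has kernel $\operatorname{span}(\Sigma)$. It is therefore bounded below on symmetric matrices of trace zero. Put $\lambda(A)=\operatorname{tr}\Sigma(A)/\operatorname{tr}\Sigma$, which is nonnegative with mean one. Then $\mathbb E\|\Sigma(A)-\lambda(A)\Sigma\|\le C_1\delta$. Together with (1), this gives
$$\mathbb E\,|V_S(A)-\lambda(A)R_S^{\rm lin}|\le C_2(\delta+\delta^2)$$
for every $S$. A maximizer of $R_S^{\rm lin}$ maximizes $\lambda(A)R_S^{\rm lin}$ for every $A$. Summing the errors over the finitely many subsets proves the remark. ∎
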